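\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rho}{{\boldsymbol\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}

\title[Equilibria in multi-player stopping games]{A short proof of Zhou's theorem on multi-player stopping games in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
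Zhou proved that a multi-player stopping game in continuous time, in which the players observe one another and are paid after the last stop, has an $\eps$-Nash equilibrium in pure strategies for every $\eps>0$. The sample space is assumed to be countable, and the payoffs to have a bounded modulus of continuity in time. We give a short, self-contained proof of this theorem, under the same assumptions and for any number of players. It consists of letting the players take turns and applying finite backward induction. No zero-sum game and no continuous-time stopping theory is used.
\end{abstract}

\maketitle

\section{Introduction}

The stopping games that originate with Dynkin \cite{Dynkin} are over at the first stop. For their non-zero-sum theory in discrete time, see \cite{SS,HHM,SST}. In continuous time, such a game with three players can fail to have approximate equilibria, even in randomized strategies \cite{LSV}.

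The situation is different if the game goes on until the last stop, and those who remain may react to those who have left. Two-player games of this kind are treated by Bayraktar and Zhou \cite{BZ1,BZ2} in the zero-sum case, and by Zhou \cite{Z2,Zd} in the non-zero-sum case. For $N$ players, a countable sample space, and payoffs with a bounded modulus of continuity, Zhou \cite{Z} obtains $\eps$-Nash equilibria in pure strategies. That proof, which is written out for $N=3$, deters deviations by threats. It rests on the two-player theorem of \cite{Z2}, the theory of zero-sum Dynkin games in continuous time, the right continuity of several value processes, and approximate saddle points for games of one player against all the others.

Here we prove the same theorem, for all $N$, without any of these. We give the players disjoint grids of dates, so that they take turns, and proceed in three steps.
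\begin{enumerate}
\item We solve the turn-based game that ends at the first stop. Each player picks a finitely valued stopping time that would be nearly optimal if she were alone. The game is cut at the earliest of these times, and what precedes the cut is solved by backward induction.
\item We solve the turn-based game that ends at the last stop, by removing one player at a time.
\item We return to continuous time. A player who stops off her grid is treated by the others as if she had stopped at her next date. Thus every deviation is matched by a turn-based one that draws exactly the same reaction.
\end{enumerate}
The cut in the first step is what handles the infinite horizon. The payoffs need not converge as time tends to infinity, and a deterministic cut does not suffice (Remark~\ref{r1}).

Several ingredients are borrowed. Induction on the number of players, and rounding an observed stop up to a grid, are both used in \cite{Z}, where the grid is common to all players. Taking turns is a feature of Dynkin's original model, and of the second part of \cite{Zd} (two players, finite horizon). Backward induction is classical \cite{Kuhn}, as is its use in front of a bounded stopping time; see \cite[Lemma 3.1]{SST}. The existence results in the first two steps are also of a known kind. Mertens and Neyman (see \cite{Mertens}) obtain pure $\eps$-equilibria in games of perfect information from determinacy and punishment. Hamad\`ene, Hassani and Morlais \cite{HHM} obtain them in discrete-time Dynkin games, under a condition on simultaneous stops, as limits of an infinite sequence of approximate best replies, the first of which is a reply to opponents who never stop. We use neither result. What we add is the direct argument for the first step, and the reduction of Zhou's game to a turn-based one.

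Section 2 describes the game and states the theorem. The first two steps are carried out in Section 3, and the third in Section 4.

\section{The setting and the main result}

Fix a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ with $\cF=\cF_\infty$ and, as in \cite{Z}, with $\Omega$ at most countable. (The usual conditions, imposed in \cite{Z}, will not be needed.) We write $\E_\theta$ for $\E[\,\cdot\,|\cF_\theta]$, and relations between conditional expectations hold almost surely. Also, $\N=\{0,1,\dots\}$ and $\inf\emptyset=\infty$.

There are $N$ players. A \emph{history} is a pair $(J,t_J)$, where $J\subset\{1,\dots,N\}$ is the set of players who have stopped, and $t_J=(t_j)_{j\in J}$ lists the times at which they did so. A strategy specifies a planned stopping time after each history.

\begin{definition}
A stopping strategy of player $i$ is a family $\Rho^i=(\rho^i_J)_{J\subset\{1,\dots,N\}\setminus\{i\}}$ of $\mathcal B([0,\infty]^J)\otimes\cF$-measurable maps $\rho^i_J:[0,\infty]^J\times\Omega\to[0,\infty]$ such that each $\rho^i_J(t_J,\cdot)$ is a stopping time, and
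$$\rho^i_J(t_J,\cdot)>\max t_J\quad\text{whenever } J\neq\emptyset\text{ and }\max t_J<\infty.$$
For a stopping time $\theta$, the strategies of player $i$ with $\rho^i_\emptyset\geq\theta$ form the set $\T^i_\theta$.
\end{definition}

A profile $\Rho=(\Rho^1,\dots,\Rho^N)$ is played out for each $\omega$, starting from the empty history. At the history $(J,t_J)$, let $s=\min_{j\notin J}\rho^j_J(t_J,\omega)$. The players who attain the minimum stop at $s$. If $s<\infty$, they are added to the history and the procedure is repeated. The resulting vector of times $T=(T^1,\dots,T^N)$ is the \emph{outcome} of $\Rho$. In \cite{Z}, $T^i$ is denoted by $\Rho^i[\Rho^{-i}]$.

Each $T^i$ is a stopping time. Indeed, by induction on $|J|$, the event that a given nonempty history $(J,t_J)$ is reached belongs to $\cF_{\max t_J}$. For $t<\infty$, the set $\{T^i\leq t\}$ is the union of these events over the histories with $i\in J$ and $\max t_J\leq t$, and only countably many of them are nonempty.

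The payoff of player $i$ is a map $U^i:[0,\infty]^N\times\Omega\to\R$, with $U^i(t)$ being $\cF_{t_1\vee\dots\vee t_N}$-measurable for each $t=(t_1,\dots,t_N)$.

\begin{assumption}\label{a1}
For some bounded nondecreasing $\eta:[0,\infty]\to[0,\infty)$ with $\eta(0+)=\eta(0)=0$,
$$|U^i(t)-U^i(t')|\leq\eta\big(|t_1-t_1'|+\dots+|t_N-t_N'|\big),\qquad t,t'\in[0,\infty]^N,\quad i=1,\dots,N,$$
where $|\infty-\infty|=0$.
\end{assumption}

The game that starts at a stopping time $\theta$ is
\begin{equation}\label{game}
u^i(\Rho):=\E_\theta\big[U^i(T)\big],\qquad\Rho\in\T^1_\theta\times\dots\times\T^N_\theta,\quad i=1,\dots,N,
\end{equation}
where $T$ is the outcome of $\Rho$.

\begin{definition}
A profile $\hat\Rho\in\T^1_\theta\times\dots\times\T^N_\theta$ is an $\eps$-Nash equilibrium of \eqref{game} if $u^i(\Rho^i,\hat\Rho^{-i})\leq u^i(\hat\Rho)+\eps$ for every $i$ and every $\Rho^i\in\T^i_\theta$.
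\end{definition}

We can now state the main theorem of \cite{Z}.

\begin{theorem}\label{t1}
Suppose that $\Omega$ is at most countable and that Assumption~\ref{a1} holds. Then for every $N$, every stopping time $\theta$ and every $\eps>0$, the game \eqref{game} has an $\eps$-Nash equilibrium.
\end{theorem}

\section{Auxiliary results on turn-based games}

In this section time is discrete, and $\Omega$ need not be countable. Let $I$ be a finite set of players, let $(D^i)_{i\in I}$ be pairwise disjoint, possibly empty, subsets of $\N$, and let $D$ be their union. The elements of $D^i$ are the \emph{dates} of player $i$. Denote by $\cS^i$ the set of stopping times with values in $D^i\cup\{\infty\}$.

We begin with the game that ends at the first stop. In the lemma, $C_n$ is the event on which the owner of date $n$ is to stop if nobody has stopped before.

\begin{lemma}\label{l1}
Let $X^i_n$, for $i\in I$ and $n\in D\cup\{\infty\}$, be uniformly bounded and $\cF_n$-measurable. For every $\eps>0$ there are events $C_n\in\cF_n$, $n\in\N$, such that the stopping times
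$$\sigma:=\inf\{n\in D:\ \omega\in C_n\}\quad\text{and}\quad\sigma^{-i}:=\inf\{n\in D\setminus D^i:\ \omega\in C_n\}$$
satisfy
$$\E\big[X^i_{\rho\wedge\sigma^{-i}}\big]\leq\E\big[X^i_\sigma\big]+\eps,\qquad i\in I,\quad\rho\in\cS^i.$$
\end{lemma}

\begin{proof}
Replacing $\rho\in\cS^i$ by $\infty$ on $\{\rho\geq K\}$ changes $\E[X^i_\rho]$ by at most a constant times $\PP(K\leq\rho<\infty)$, which tends to $0$ as $K\to\infty$. Hence there are $K\in\N$ and $\tau^i\in\cS^i$, $i\in I$, with values in $\{0,\dots,K-1\}\cup\{\infty\}$, such that
\begin{equation}\label{solo}
\E[X^i_\rho]\leq\E[X^i_{\tau^i}]+\eps,\qquad\rho\in\cS^i.
\end{equation}
Put $\tau:=\min_i\tau^i$ and $\kappa:=\tau\wedge K$. We define $C_n$ and $\sigma_n:=\inf\{m\geq n:\omega\in C_m\}$ backward in $n$. If $n\geq K$ or $n\notin D$, let $C_n:=\emptyset$. If $n<K$ and $n\in D^j$, let
$$C_n:=\{\tau=n\}\cup\big\{\tau>n,\ X^j_n\geq\E_n[X^j_{\sigma_{n+1}}]\big\}.$$
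Then $\sigma_0=\sigma$ and $\sigma_\kappa=\tau$, and no $C_n$ with $n>\kappa$ occurs.

Fix $i\in I$ and $\rho\in\cS^i$, and put $\lambda:=\rho\wedge\sigma^{-i}$.

\textbf{Part 1: before $\kappa$.} Let $V_n:=\E_n[X^i_{\sigma_n}]$, so that $V_n=X^i_n$ on $C_n$ and $V_n=\E_n[V_{n+1}]$ off $C_n$. If $n\in D^i$, then $V_n=X^i_n\vee\E_n[V_{n+1}]$ on $\{n<\kappa\}$. If $n\notin D^i$, then $C_n$ fails on $\{n<\lambda\}$ and occurs on $\{n=\lambda\}$. In both cases,
$$V_n\geq\E_n[V_{n+1}]\ \text{ on }\{n<\lambda\wedge\kappa\},\qquad V_n\geq X^i_\lambda\ \text{ on }\{n=\lambda<\kappa\}.$$
Thus $V$ stopped at $\lambda\wedge\kappa$ is a supermartingale. As $\kappa\leq K$ and $V_\kappa=\E_\kappa[X^i_\tau]$, we get
\begin{equation}\label{before}
\E[X^i_\sigma]=\E[V_0]\geq\E[V_{\lambda\wedge\kappa}]\geq\E\big[X^i_\lambda1_{\{\lambda<\kappa\}}+X^i_\tau1_{\{\lambda\geq\kappa\}}\big].
\end{equation}

\textbf{Part 2: from $\kappa$ on.} Let $B:=\{\rho\geq\kappa,\ \sigma^{-i}>\kappa\}\in\cF_\kappa$. On $\{\lambda\geq\kappa\}\setminus B$ we have $\sigma^{-i}=\kappa$, so $C_\kappa$ occurs and $\lambda=\kappa=\tau$. On $B$ we have $\sigma^{-i}=\infty$, so $\lambda=\rho$. Moreover $\tau=\tau^i$ on $B$, since $\tau=\tau^j<\infty$ with $j\neq i$ would give $\sigma^{-i}\leq\tau<\infty$.

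Let $\rho'$ equal $\rho$ on $B$ and $\tau^i$ off $B$. Then $\rho'\in\cS^i$, because $B\in\cF_\kappa$ and $\rho'\geq\kappa$. By \eqref{before} and \eqref{solo},
\begin{align*}
\E[X^i_\lambda]-\E[X^i_\sigma]&\leq\E\big[(X^i_\lambda-X^i_\tau)1_{\{\lambda\geq\kappa\}}\big]\\
&=\E\big[(X^i_\rho-X^i_{\tau^i})1_B\big]=\E[X^i_{\rho'}]-\E[X^i_{\tau^i}]\leq\eps.\qedhere
\end{align*}
\end{proof}

Next we let the game continue until the last stop. A \emph{play} is a vector $T\in\prod_{j\in I}\cS^j$. Since the $D^j$ are disjoint, the random set
$$H_n(T):=\{T^j:\ j\in I\}\cap[0,n)$$
records who has stopped before $n$, and when.

\begin{definition}
A rule $A$ is a family of events $A_n(H)\in\cF_n$, indexed by $n\in\N$ and $H\subset\{0,\dots,n-1\}$. Player $j$ obeys $A$ in the play $T$ if, for every $\omega$ and every $n\in D^j$ with $n\leq T^j(\omega)$,
\begin{equation}\label{obey}
T^j(\omega)=n\iff\omega\in A_n\big(H_n(T)(\omega)\big).
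\end{equation}
\end{definition}

If \eqref{obey} is imposed on all players at a given $\omega$, it determines $T(\omega)$ by recursion on $n$. The same recursion shows that the resulting $T^j$ are stopping times. So there is exactly one play in which everybody obeys $A$, and we call it $\pi(A)$.

\begin{proposition}\label{p1}
Let $G^i(t)$, for $i\in I$ and $t\in\prod_{j\in I}(D^j\cup\{\infty\})$, be uniformly bounded random variables. For every $\eps>0$ there is a rule $A$ such that
$$\E[G^i(T)]\leq\E[G^i(\pi(A))]+\eps$$
for every $i\in I$ and every play $T$ in which all players other than $i$ obey $A$.
\end{proposition}

\begin{proof}
We use induction on $|I|$, the case $I=\emptyset$ being vacuous. For $k\in I$ and $m\in D^k$, let $\Gamma_m$ be the game that remains when $k$ stops first, at $m$. Its players are the $j\neq k$, with dates $D^j\cap(m,\infty)$ and with payoffs $G^j$ in which $t_k$ is fixed at $m$. The induction hypothesis gives a rule $A^m$ for $\Gamma_m$ with error $2^{-m}\eps$. Let $S_m$ be the play in which $k$ stops at $m$ and the others follow $\pi(A^m)$, and let $S_\infty:=(\infty,\dots,\infty)$. Apply Lemma~\ref{l1} to
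$$X^i_m:=\E_m[G^i(S_m)],\qquad i\in I,\quad m\in D\cup\{\infty\},$$
and use its events $C_n$ to define
$$A_n(\emptyset):=C_n,\qquad A_n(H):=A^m_n(H\setminus\{m\})\quad\text{if } m=\min H\in D.$$
The remaining sets $H$ never arise, and for them we put $A_n(H):=\emptyset$. In $\pi(A)$ the first stop is at $\sigma$, and $\pi(A)=S_m$ on $\{\sigma=m\}$. Hence
\begin{equation}\label{value}
\E[G^i(\pi(A))]=\E[X^i_\sigma].
\end{equation}

Now suppose that all players other than $i$ obey $A$ in $T$, and let $\lambda:=\min_jT^j$. Since $H_n(T)=\emptyset$ for $n\leq\lambda$, \eqref{obey} gives $\lambda=T^i\wedge\sigma^{-i}$. We claim that
\begin{equation}\label{paste}
\E\big[(G^i(T)-G^i(S_m))1_{\{\lambda=m\}}\big]\leq2^{-m}\eps,\qquad m\in D.
\end{equation}
Let $m\in D^k$. On $\{\lambda=m\}$, player $k$ stops at $m$, all other coordinates of $T$ exceed $m$, and each $j\notin\{i,k\}$ satisfies \eqref{obey} for the rule $A^m$ of $\Gamma_m$. If $k=i$, it follows that $T=S_m$ on $\{\lambda=m\}$, and \eqref{paste} holds. If $k\neq i$, take the vector that equals $T$ on $\{\lambda=m\}\in\cF_m$ and $S_m$ elsewhere, and delete its $k$-th coordinate. This is a play of $\Gamma_m$ in which all players other than $i$ obey $A^m$, so \eqref{paste} holds by the choice of $A^m$.

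Sum \eqref{paste} over $m$, noting that $T=S_\infty$ on $\{\lambda=\infty\}$. By Lemma~\ref{l1} with $\rho=T^i$, and by \eqref{value},
$$\E[G^i(T)]\leq\E[X^i_\lambda]+2\eps\leq\E[X^i_\sigma]+3\eps=\E[G^i(\pi(A))]+3\eps.$$
Since $\eps$ is arbitrary, the induction is complete.
\end{proof}

\begin{remark}\label{r1}
Backward induction from a deterministic horizon would not prove Lemma~\ref{l1}. Let two players alternate, and let a fair coin be tossed at each date. Stopping on heads pays $1$ to the stopper and $9/5$ to the other player, stopping on tails pays $-1$ to both, and never stopping pays $0$. Cut the game after any date, owned by player 2 say. Backward induction tells player 1 to stop at her first heads, and player 2 to stop only on heads at the last date. Player 1 then expects less than $1$, whereas she can get $7/5$ by waiting beyond the cut.
\end{remark}

\section{Proof of Theorem \ref{t1}}

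We now turn a rule from Proposition~\ref{p1} into a profile of stopping strategies. Fix $\eps>0$. Subtracting the $\cF_0$-measurable variable $U^i(0,\dots,0)$ from $U^i$ does not affect the equilibria, so we may assume that the $U^i$ are bounded. By changing the unit of time, we may also assume that $\eta(N)\leq\eps$. For $i\in I:=\{1,\dots,N\}$, let
$$D^i:=\{n\in\N:\ n\equiv i\ (\mathrm{mod}\ N)\}\quad\text{and}\quad\phi^i(t):=\inf\{n\in D^i:\ n\geq t\}.$$
Then $\phi^i(t)\geq t$ and $|\phi^i(t)-t|\leq N$ for all $t\in[0,\infty]$.

As $\Omega$ is countable, $\cF_\theta$ is generated by a countable partition into atoms. On an atom $B$ the time $\theta$ is a constant $\theta_B$, and $B\in\cF_{\theta_B}$. For each atom with $\PP(B)>0$, let $A^B$ be the rule that Proposition~\ref{p1} provides on the space $B$, with the trace filtration, the measure $\PP(\,\cdot\,|B)$, the dates $D^i\cap[\theta_B,\infty)$ and the payoffs $U^i$. Taking the union over these atoms,
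$$A_n(H):=\bigcup_{B:\ \theta_B\leq n}A^B_n(H),$$
we obtain a rule $A$ on $\Omega$ with $A_n(H)\subset\{\theta\leq n\}$. On each such $B$ we have $\pi(A)=\pi(A^B)$ and $\E_\theta=\E[\,\cdot\,|B]$. Therefore
\begin{equation}\label{cond}
\E_\theta[U^i(S)]\leq\E_\theta[U^i(\pi(A))]+\eps
\end{equation}
for every play $S$ with $\min_jS^j\geq\theta$ in which all players other than $i$ obey $A$.

Each player will apply $A$ to the rounded history. That is, we define $\hat\Rho^j=(\hat\rho^j_J)_J$ by
\begin{equation}\label{strategy}
\hat\rho^j_J(t_J,\omega):=\inf\Big\{n\in D^j:\ n>\max t_J,\ \ \omega\in A_n\big(\{\phi^k(t_k):k\in J\}\cap[0,n)\big)\Big\},
\end{equation}
where the condition $n>\max t_J$ is void if $J=\emptyset$. For each $n$, the pairs $(t_J,\omega)$ that meet the two conditions form a finite union of products of a Borel set and a set in $\cF_n$. Hence $\hat\rho^j_J$ is jointly measurable, and $\hat\rho^j_J(t_J,\cdot)$ is a stopping time. It exceeds $\max t_J$ when the latter is finite, and $\hat\rho^j_\emptyset\geq\theta$. Thus $\hat\Rho^j\in\T^j_\theta$.

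\begin{lemma}\label{l2}
Let $T$ be the outcome of any profile. Then $\phi(T):=(\phi^1(T^1),\dots,\phi^N(T^N))$ is a play. If player $j$ uses $\hat\Rho^j$, then $\phi^j(T^j)=T^j$, and $j$ obeys $A$ in $\phi(T)$.
\end{lemma}

\begin{proof}
For $n\in D^k$ we have $\{\phi^k(T^k)\leq n\}=\{T^k\leq n\}\in\cF_n$, so $\phi(T)$ is a play. Suppose that $j$ uses $\hat\Rho^j$. Then $T^j\in D^j\cup\{\infty\}$, and so $\phi^j(T^j)=T^j$.

Fix $\omega$ and $n\in D^j$ with $n\leq T^j$. Let $J:=\{k:T^k<n\}$ and $t_J:=(T^k)_{k\in J}$. The history $(J,t_J)$ is the one in force when time $n$ arrives. So all plans made at this history are at least $n$, and $T^j=n$ if and only if $\hat\rho^j_J(t_J,\omega)=n$. By \eqref{strategy}, this happens if and only if $\omega\in A_n(H)$, where
$$H=\{\phi^k(T^k):k\in J\}\cap[0,n).$$
For $k\notin J$ we have $\phi^k(T^k)\geq T^k\geq n$. Hence $H=H_n(\phi(T))$, which proves \eqref{obey}.
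\end{proof}

Since $\eps$ is arbitrary, Theorem~\ref{t1} follows from the next statement.

\begin{proposition}
The profile $\hat\Rho$ defined by \eqref{strategy} is a $2\eps$-Nash equilibrium of \eqref{game}.
\end{proposition}

\begin{proof}
By Lemma~\ref{l2}, the outcome of $\hat\Rho$ is a play in which everybody obeys $A$, so it equals $\pi(A)$. Take $\Rho^i\in\T^i_\theta$, and let $T$ be the outcome of $(\Rho^i,\hat\Rho^{-i})$. All its coordinates are at least $\theta$. By Lemma~\ref{l2} again, \eqref{cond} applies to $S=\phi(T)$, and $\phi(T)$ differs from $T$ only in the $i$-th coordinate, by at most $N$. Assumption~\ref{a1} now gives
\[
u^i(\Rho^i,\hat\Rho^{-i})\leq\E_\theta[U^i(\phi(T))]+\eta(N)\leq\E_\theta[U^i(\pi(A))]+2\eps=u^i(\hat\Rho)+2\eps.\qedhere
\]
\end{proof}

\end{document}
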